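# Sharp bandwidth thresholds and homogenized limits for empirical diffusion metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limit of the empirical heat-kernel Sinkhorn metric in every vanishing-bandwidth regime, apart from one critical constant in each of dimensions one and two. Let $f$ be a continuous positive density on the $d$-dimensional flat torus, let $t$ be the bandwidth, and let $nt^{d/2}\to\lambda$. For $d\ge2$ the estimator is consistent exactly when $\lambda=\infty$; no logarithmic factor is needed. At finite $\lambda$ it converges to a different metric, in which the mobility $f$ is replaced by $f\sigma(\lambda f)$. Here $\sigma$ is a universal continuous function with values strictly between zero and one. This convergence holds for all $\lambda>0$ when $d\ge3$. In the plane it holds for $4\pi\lambda\min f>1$, and below that value the estimator of a nondegenerate score grows like an explicit power of $n$. On the circle, consistency and divergence are separated by $t=\log n/\{2(n\min f)^2\}$. The proof rests on a deterministic exponential locality estimate for Sinkhorn scaling, with constants depending only on the dimension.

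**Keywords:** Sinkhorn normalization, diffusion metric, stochastic homogenization, sparse graphs, phase transition.

**Mathematics Subject Classification (2020):** 62G20, 60K37, 60D05, 49Q22.

## 1 Introduction

The empirical heat-kernel Sinkhorn metric estimates an inverse weighted Laplacian energy from a sample. Schubr [17, 18] developed inference and fast computation for it at bandwidths where each observation interacts with a positive power of $n$ others. Smaller bandwidths reduce smoothing bias and produce sparse matrices. One therefore wants to know how far the bandwidth can be decreased, and what the estimator measures beyond that point.

Perturbation of the population operator cannot answer these questions. When a typical observation has boundedly many neighbors, its Sinkhorn scale stays random in the limit, and it is defined by a nonlinear system involving the whole sample.

We answer both questions. In dimension at least two, an arbitrarily slowly growing degree is necessary and sufficient for consistency. At bounded degree the limit is a transport metric with nonlinear mobility, in the sense of [8], and it is strictly larger than the target. In low dimensions, rare holes in the sample impose further thresholds, whose constants we compute. In the plane there is an interval of degrees on which the metric converges although the empirical spectral gap is $o(t)$. The threshold is thus beyond the reach of a gap bound of order $t$.

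The results concern limits in probability for a fixed density. They give no fluctuation theory at bounded degree.

### 1.1 Relation to previous work

The quadratic form studied here is the Sinkhorn metric tensor of Lavenant–Luckhardt–Mordant–Schmitzer–Tamanini [12]. Its small-bandwidth limit at a fixed measure, along velocity fields, was obtained by Mordant–Xu [13] for finite support and by Xu [22] for densities. Saidi–Gunsilius–Mena [16] treat sampling at fixed regularization. The joint limit in [17, 18] uses a smooth density and $t=n^{-\beta}$ with $\beta<1/(4+5d/2)$. The convergence theorems for Sinkhorn-normalized Laplacians of Wormell–Reich [21] and Cheng–Landa [6] also use polynomially growing degrees. For explicit normalizations, spectral convergence is known near the connectivity scale [11].

At bounded degree the closest work concerns stationary point processes. Braides–Caroccia [3] and Armstrong–Venkatraman [2] homogenize Dirichlet energies with unit weights on Poisson clouds. Faggionato [9] treats general stationary conductances, and our formula for $\sigma$ has the standard variational form used in [9, 10]. For jump rates $e^{-|x-y|^\alpha}$, Caputo–Faggionato [4] found a transition in the mixing time at $\alpha=d$. They also identified the role of large gaps on the line [5]. The same mechanisms underlie our low-dimensional thresholds. In those papers the conductances are given. Here they must be constructed from the scaling equation and shown to be local. We also allow a varying density, locate the thresholds exactly, and prove a strict loss at every finite degree.

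Several techniques are borrowed. Exponential weights go back to Combes–Thomas [7]. Our use of local limits follows Aldous–Steele [1] and Penrose–Yukich [15]. Lemma 5.3 is a version of Penrose's observation [14] that small clusters at high density are mostly isolated points. Lemma 4.1 uses positivity of the differentiated Gaussian kernel, as do the tensor computations in [12, 13].

Section 3 proves locality. Section 4 constructs trial potentials, which bound the estimator from below. Sections 5 and 6 control the holes and prove the matching upper bound.

## 2 Target, estimator and main theorem

We define the target, the estimator and the effective diffusivity, and then state the phase diagram. Fix a continuous strictly positive probability density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $\mu=f\,dx$ and $f_*=\min f$. Fix a nonconstant continuous real score $u$, and let $u^0=u-\mu u$. For a bounded mobility $m\ge0$ define

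$$
\mathcal G(m)=\sup_{\Phi\in C^\infty(\mathbb T^d)}\Big\{2\mu(u^0\Phi)-\int m|\nabla\Phi|^2dx\Big\}\in(0,\infty]. \tag{2.1}
$$

The target is $G^0=\mathcal G(f)=\mu(u^0D_f^{-1}u^0)$, where $D_f=-f^{-1}\operatorname{div}(f\nabla)$.

Let $\mu_n$ be the empirical law of iid observations $X_1,\dots,X_n$ from $\mu$, and let $t=t_n\to0$. With $H_t=e^{t\Delta/2}$, let $a_n>0$ solve $a_nH_t(a_n\mu_n)=1$, and put $P_nv=a_nH_t(a_nv\mu_n)$. With $g_n=u-\mu_nu$, the single-bandwidth estimator of [17] is

$$
G_n=\frac t2\,\mu_n\Big(g_n\big\{(I-P_n)^{-1}-(I+P_n)^{-1}\big\}g_n\Big), \tag{2.2}
$$

where the first inverse acts on centered functions. Off-diagonal metric entries follow by polarization.

Let $k(x)=e^{-|x|^2/2}$. A *scale* of a nonzero Radon measure $\nu$ on $\mathbb R^d$ is a function $a:\mathbb R^d\to(0,\infty)$ such that

$$
\int p(x,y)\,d\nu(y)=1\quad\text{for all }x,\qquad p(x,y)=a(x)k(x-y)a(y). \tag{2.3}
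$$

We identify a point configuration with its counting measure. By Theorem 3.2, a Poisson configuration almost surely has exactly one scale. Write $\mathbb E^0_\rho$ for expectation over a Poisson process $\omega$ of intensity $\rho$ with a point added at the origin. Define

$$
I(\rho,\xi,\chi)=\mathbb E_\rho^0\sum_{y\in\omega}p(0,y)\{\xi\cdot y+\chi(\omega-y)-\chi(\omega)\}^2,\qquad
\sigma(\rho)=\inf_\chi I(\rho,e_1,\chi), \tag{2.4}
$$

where $\chi$ ranges over bounded measurable functions. Rotation invariance gives $\inf_\chi I(\rho,\xi,\chi)=\sigma(\rho)|\xi|^2$. Set $\sigma(0)=0$, $\sigma(\infty)=1$ and

$$
\lambda_n=nt_n^{d/2},\qquad m_\lambda=f\,\sigma(\lambda f). \tag{2.5}
$$

Call the score *nondegenerate* if the support of $u^0$ contains a minimizer of $f$. Every nonconstant real-analytic score is nondegenerate.

**Theorem 2.1 (Bandwidth phase diagram).** *Suppose $\lambda_n\to\lambda\in[0,\infty]$. All limits of random variables below are in probability.*

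1. *For $d\ge2$, the function $\sigma$ is continuous on $[0,\infty]$, and $0<\sigma(\rho)<1$ for $0<\rho<\infty$.*

2. *In every dimension, $\mathbb P(G_n>c)\to1$ for each $c<\mathcal G(m_\lambda)$. In particular $G_n\to\infty$ if $\lambda=0$.*

3. *If $d\ge3$ and $\lambda>0$, or if $d=2$ and $4\pi\lambda f_*>1$, then*
$$
G_n\longrightarrow\mathcal G\big(f\sigma(\lambda f)\big). \tag{2.6}
$$

4. *If $d=2$, $0<4\pi\lambda f_*<1$ and the score is nondegenerate, then*
$$
\frac{\log G_n}{\log n}\longrightarrow\frac1{2\pi\lambda f_*}-2>0. \tag{2.7}
$$

5. *Let $d=1$ and $b_n=2f_*^2n^2t_n/\log n$. If $\liminf b_n>1$, then $G_n\to G^0$. If $\limsup b_n<1$ and the score is nondegenerate, then $G_n\to\infty$.*

*Consequently, for $d\ge2$ and any $t_n\to0$, the estimator is consistent for $G^0$ if and only if $nt_n^{d/2}\to\infty$.*

### 2.1 Rescaling and variational form

Put $h=\sqrt t$, $x_i=X_i/h$ and $\omega_n=\{x_i+j/h:i\le n,\ j\in\mathbb Z^d\}$. This periodic configuration has intensity $\lambda_nf(hx)$ at $x$. A constant multiple of $a_n(h\,\cdot)$ is its scale, because the heat kernel is a periodized Gaussian.

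We regard functions on the sample as periodic functions on $\omega_n$. Distances are in rescaled units unless stated otherwise, and $L^q$ norms are taken on $\mathbb T^d$. Define

$$
\mathcal E_n(\phi)=\frac2t\mu_n(\phi(I-P_n)\phi)=\frac1{nt}\sum_{i\le n}\sum_{y\in\omega_n}p(x_i,y)\{\phi(y)-\phi(x_i)\}^2 .
$$

Since $P_n$ is positive semidefinite, $G_n=\Gamma_n+O(t)$, where

$$
\Gamma_n=\max_\phi\{2\mu_n(g_n\phi)-\mathcal E_n(\phi)\}=\max_{\mathcal E_n(\phi)\le1}\{\mu_n(g_n\phi)\}^2. \tag{2.8}
$$

Throughout, $\zeta$ is uniform on $\mathbb T^d$ and independent of the sample. For a bounded Borel set $B$, averaging over $\zeta$ gives

$$
\mathbb E_\zeta\sum_{x\in\omega_n\cap(\zeta/h+B)}\ \sum_{y\in\omega_n}p(x,y)\frac{\{\phi(y)-\phi(x)\}^2}{t}=|B|\,\lambda_n\,\mathcal E_n(\phi). \tag{2.9}
$$

## 3 Locality of the Sinkhorn scale

This section is deterministic, and its constants depend only on $d$. A measure is *tempered* if the mass of the centered ball $B_R$ grows at most polynomially in $R$. We use the unit vectors $\varphi_x(z)=(2/\pi)^{d/4}e^{-|z-x|^2}$ in $L^2(\mathbb R^d)$, which satisfy $\langle\varphi_x,\varphi_y\rangle=k(x-y)$.

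**Lemma 3.1 (Universal local bound).** *Every scale satisfies*

$$
\int a(x)^2e^{-|x-z|^2}d\nu(x)\le1\qquad(z\in\mathbb R^d). \tag{3.1}
$$

*Consequently, for every unit cube $Q$ and every $x$,*

$$
\int_Qa^2d\nu\le C,\qquad \int_Qa\,d\nu\le C\nu(Q)^{1/2},\qquad a(x)^{-2}\le C\int e^{-|x-y|}d\nu(y). \tag{3.2}
$$

*At the points of a configuration, $a\le1$.*

*Proof.* Equation (2.3) shows that $a$ is locally bounded. Put $w=a\,k(\cdot-z)1_{B_R}$ and $J=\int w^2d\nu$. The symmetric Markov kernel $p$ is a contraction on $L^2(\nu)$, so

$$
J=\Big\langle\int w(x)a(x)\varphi_x\,d\nu(x),\varphi_z\Big\rangle\le\Big(\iint p(x,y)w(x)w(y)\,d\nu\,d\nu\Big)^{1/2}\le J^{1/2}.
$$

Letting $R\to\infty$ proves (3.1), and hence the first bound in (3.2) and the last assertion. The second bound follows by Cauchy–Schwarz. For the third, insert the second into $1/a=k*(a\nu)$ cube by cube and apply Cauchy–Schwarz again. □

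**Theorem 3.2 (Exponential locality).** *There are $\kappa,C>0$ such that, if $a,a'$ are scales of tempered measures $\nu,\nu'$, then for every $z$,*

$$
\int e^{-\kappa|x-z|}\Big(\frac a{a'}+\frac{a'}a-2\Big)\,d(\nu\wedge\nu')\le C\int e^{-\kappa|x-z|}\,d|\nu-\nu'|. \tag{3.3}
$$

*A tempered measure has at most one scale. Every nonempty tempered configuration has a scale, which is measurable in the configuration and covariant under isometries.*

*Proof.* Put $\nu_0=\nu\wedge\nu'$, and introduce the signed measures

$$
\eta=(a'-a)\nu_0,\qquad \eta'=a'(\nu'-\nu_0)-a(\nu-\nu_0).
$$

Subtracting the scaling equations gives $(a-a')/(aa')=k*(\eta+\eta')$. Let $w(x)=e^{-\kappa|x-z|/2}$ with $\kappa\le1$, and let $S$ be the left side of (3.3). Integration against $w^2\eta$ yields

$$
S=-\iint w(x)^2k(x-y)\,d\eta(x)\,d(\eta+\eta')(y).
$$

The integral converges absolutely by (3.2), so $S<\infty$.

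In the term involving $\eta$ twice, symmetry lets us replace $w(x)^2$ by $w(x)w(y)+\{w(x)-w(y)\}^2/2$. The first summand contributes a nonpositive amount to $S$, since $k$ is positive definite. For the second we use

$$
\{w(x)-w(y)\}^2\le\kappa^2|x-y|^2e^{|x-y|}w(x)w(y).
$$

On each unit cube, Cauchy–Schwarz and the first bound in (3.2) give

$$
|\eta|(Q)^2\le\int_Qaa'\,d\nu_0\int_Q\frac{(a-a')^2}{aa'}d\nu_0\le C\int_Q\frac{(a-a')^2}{aa'}d\nu_0,\qquad |\eta'|(Q)^2\le C|\nu-\nu'|(Q).
$$

Sum over pairs of cubes and apply Young's convolution inequality. The result is

$$
S\le C\kappa^2S+CS^{1/2}\Big(\int w^2\,d|\nu-\nu'|\Big)^{1/2}.
$$

Choosing $C\kappa^2\le1/2$ proves (3.3). If $\nu=\nu'$, then $a=a'$ $\nu$-almost everywhere, and therefore everywhere by (2.3).

For existence, Sinkhorn's theorem [19] says that a symmetric matrix with positive entries has a positive symmetric diagonal scaling with unit row sums. Thus $\omega\cap B_R$ has a scale $a_R$ for large $R$. By (3.3), $\log a_R(x)$ is Cauchy at each $x\in\omega$. Since $a_R\le1$, the equation passes to the limit by dominated convergence. It then defines $a$ off $\omega$. The limit is measurable, and covariance follows from uniqueness. □

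For any $n$ points in $\mathbb R^d$, the scale at one of them is therefore determined to relative accuracy $\epsilon\le1/2$ by the points within distance $C\log(n/\epsilon)$. No separation or density assumption is involved.

## 4 Effective diffusivity and trial potentials

We first show that a Poisson cloud always loses diffusivity. We then identify the local limit of the sample and use it to build potentials of nearly optimal energy.

**Lemma 4.1 (Strict loss).** *For $0<\rho<\infty$, we have $\sigma(\rho)<1$ and $\sigma(\rho)\le(2\pi)^{d/2}\rho$.*

*Proof.* The second bound follows from $\chi=0$ and $p(0,y)\le k(y)$.

For the first, let $\omega$ be a stationary Poisson process of intensity $\rho$, and put $\Psi=\sum_{x\in\omega}a(x)\varphi_x$. We have $\langle\partial_1\varphi_0,\partial_1\varphi_y\rangle=(1-y_1^2)k(y)$. Campbell's formula and (2.3) give

$$
\mathbb E\Psi(0)^2=\rho,\qquad
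\mathbb E|\partial_1\Psi(0)|^2=\rho\,\mathbb E^0_\rho\sum_yp(0,y)(1-y_1^2)=\rho\{1-I(\rho,e_1,0)\}.
$$

If $I(\rho,e_1,0)\ge1$, then stationarity and isotropy force $\nabla\Psi\equiv0$. Ergodicity then gives $\Psi\equiv\sqrt\rho$. But $a\le1$ on $\omega$, so a large hole at the origin makes $\Psi(0)<\sqrt\rho$ with positive probability. This is a contradiction. □

**Lemma 4.2 (Local limits).**

1. *Let $0<\lambda<\infty$. The configuration $\omega_n-\zeta/h$ can be coupled with a conditionally Poisson process of intensity $\lambda f(\zeta)$ as follows. On every fixed ball they coincide with probability tending to one, and the ratios of their scales at its points tend to one in probability. The same holds jointly for $\omega_n-x_1$ and $\omega_n-x_2$. Their limits are conditionally independent Poisson processes of intensities $\lambda f(X_1)$ and $\lambda f(X_2)$, each with the origin added.*

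2. *Let $\lambda=\infty$. In probability, $\nu_n=\lambda_n^{-1}\sum_{y\in\omega_n}\delta_{y-\zeta/h}$ converges vaguely to $f(\zeta)\,dx$, and*
$$
\lambda_n\,a(\zeta/h+z)^2\longrightarrow\{(2\pi)^{d/2}f(\zeta)\}^{-1}
$$
*locally uniformly in $z$.*

*Proof.* In the first case, Poisson approximation holds in total variation on fixed balls, and hence on balls of radius $R_n\to\infty$ sufficiently slowly. For either configuration, the expectation of $\sum_{|y|>R_n}e^{-\kappa|y|}$ tends to zero. Apply (3.3).

In the second case, let $\psi$ be continuous with compact support, or equal to $(1+|y|)^{-d-1}$. Given $\zeta$, the variable $\nu_n\psi$ has mean tending to $f(\zeta)\int\psi$ and variance $O(1/\lambda_n)$. Every subsequence therefore has a further subsequence along which, almost surely, $\nu_n$ converges vaguely and has uniformly polynomial growth.

The scale of $\nu_n$ is $\tilde a_n=\sqrt{\lambda_n}\,a(\zeta/h+\cdot)$. By (3.2), the measures $\tilde a_n\nu_n$ also have uniformly polynomial growth. If $\eta$ is a vague limit point of them, then $1/\tilde a_n\to k*\eta$ locally uniformly along the corresponding subsequence, and $(k*\eta)\eta=f(\zeta)\,dx$. Thus $1/(k*\eta)$ is a scale of $f(\zeta)\,dx$. By uniqueness it is the constant $\{(2\pi)^{d/2}f(\zeta)\}^{-1/2}$. □

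Call $\chi$ *local* if it depends only on the configuration in a fixed ball. The Mecke formula and the symmetry of $p$ give $I(\rho,0,\chi)\le4\mathbb E_\rho^0\chi^2$. Since $I^{1/2}$ is a seminorm in $(\xi,\chi)$, bounded local functions suffice in (2.4).

For such a $\chi$, the preceding coupling argument and the bound $p\le k$ show that $I(\rho,\xi,\chi)$ is continuous in $(\rho,\xi)$. Hence $\sigma$ is upper semicontinuous on $(0,\infty)$.

**Proposition 4.3 (Trial potentials).** *Let $d\ge1$, $\lambda\in[0,\infty]$, $\Phi\in C^\infty(\mathbb T^d)$ and $\epsilon>0$. There are random functions $\phi_n$ such that $\max_i|\phi_n(x_i)-\Phi(X_i)|\le Ch$ and*

$$
\mathbb P\Big\{\mathcal E_n(\phi_n)\le\int m_\lambda|\nabla\Phi|^2dx+\epsilon\Big\}\longrightarrow1. \tag{4.1}
$$

*Proof.* If $\lambda=0$, use $\Phi$ itself. Since $p\le k$, its expected energy is at most $C\lambda_n+o(1)$.

If $\lambda=\infty$, again use $\Phi$. Take $B$ to be a unit cube in (2.9), and divide the double sum by $\lambda_n$. By Lemma 4.2, the part with $|y-x|\le R$ converges in probability to

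$$
f(\zeta)(2\pi)^{-d/2}\int_{B_R}k(z)\{z\cdot\nabla\Phi(\zeta)\}^2dz .
$$

By (3.2), two unit cubes at distance $r$, containing $N$ and $N'$ points, contribute at most $C(1+r^2)e^{-r^2/2}\sqrt{NN'}/\lambda_n$. The variables $\sqrt{NN'}/\lambda_n$ are bounded in $L^2$. The whole normalized sum therefore converges in $L^1$ to $f(\zeta)|\nabla\Phi(\zeta)|^2$, which gives (4.1).

Let $0<\lambda<\infty$. By upper semicontinuity there is a continuous function $S>\sigma(\lambda f)|\nabla\Phi|^2$ with $\int fS<\int m_\lambda|\nabla\Phi|^2+\epsilon$. As $\chi$ ranges over bounded local functions, the open sets

$$
\{x:I(\lambda f(x),\nabla\Phi(x),\chi)<S(x)\}
$$

cover the torus. Partition the torus into finitely many cubes, each contained in one of these sets. Let $\chi^x$ be the function assigned to the cube containing $x$, and put

$$
\phi_n(x_i)=\Phi(X_i)+h\,\chi^{X_i}(\omega_n-x_i).
$$

Then $\mathcal E_n(\phi_n)$ is the average of $n$ exchangeable terms. The $i$th term is at most $C\sum_yk(y-x_i)(1+|y-x_i|^2)$, which has bounded moments of every order. By Lemma 4.2, the first two terms converge in law to independent variables with mean $\int f\,I(\lambda f,\nabla\Phi,\chi^x)\,dx\le\int fS$. Their covariance tends to zero, and Chebyshev's inequality proves (4.1). □

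## 5 Coarse graining and traps

A function of bounded energy can be very large at poorly connected observations, which we call traps. We separate a regular part of the function from its values at the traps. Throughout this section, either $d\ge2$ and $\lambda>0$, or $d=1$ and $\liminf b_n>1$. In the latter case $\lambda=\infty$.

Fix $q\in(1,2)$ with $q>2d/(d+2)$. Fix $s>0$ such that $\lambda f_*s^d$ exceeds a sufficiently large dimensional constant; any $s$ is allowed when $\lambda=\infty$. Tile $\mathbb R^d$ by closed cubic *cells* of side $s_n=h^{-1}/\lceil(hs)^{-1}\rceil$. The tiling is periodic and $s_n\to s$. Unrestricted sums over cells run over one period.

Let $N_Q$ be the number of points in $Q$, and let $\phi_Q$ be the average of $\phi$ over them. Call $Q$ *full* if $N_Q\ge\lambda_nf_*s_n^d/2$, and *thin* otherwise. Chernoff's inequality, applied to the union of $j$ distinct cells of the torus, gives

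$$
\mathbb P(\text{all }j\text{ cells are thin})\le\exp(-j\lambda_nf_*s_n^d/8). \tag{5.1}
$$

By passing to subsequences we can distinguish two cases.

- If $\lambda_n\ge\log^2n$, then with probability tending to one there are no thin cells.
- If $\lambda_n<\log^2n$, then sets of polylogarithmic diameter project injectively to the torus. With probability tending to one, every cell contains at most $\log^3n$ points, so $a^{-2}\le C\log^3n$ by (3.2).

We work on these events. The letter $\Lambda$ denotes a fixed power of $\log n$, which may change between occurrences.

Define

$$
e_Q=\frac1{\lambda_nt}\sum_{x\in\omega_n\cap Q}\sum_{y\in\omega_n}p(x,y)\{\phi(y)-\phi(x)\}^2,\qquad
Y_Q=1+\frac1{\lambda_n}\sum_{y\in\omega_n}e^{-\operatorname{dist}(y,Q)}.
$$

Then $\mathcal E_n(\phi)=h^d\sum_Qe_Q$ and $N_Q\le\lambda_nY_Q$, and each moment of $Y_Q$ is uniformly bounded. If $Q,Q'$ are equal or touching full cells, (3.2) gives $p\ge c/(\lambda_nY_Q)$ on $Q\times Q'$. By Jensen's inequality,

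$$
\frac1{N_Q}\sum_{x\in\omega_n\cap Q}|\phi(x)-\phi_{Q'}|^2\le Ct\,Y_Qe_Q. \tag{5.2}
$$

For $d\ge2$ we need one topological fact. The *hull* of a connected finite union $K$ of cells is the complement of the unbounded component of $\mathbb R^d\setminus K$. Its *rim* consists of the cells that touch the hull but are not contained in it. The boundary of the hull lies in $K$ and is connected, by unicoherence of $\mathbb R^d$. Hence the rim is connected under touching; see also [20]. The hulls of disjoint such sets are disjoint or nested.

For $v\in\mathbb Z^d$, write $Q+v$ for the cell translated by $s_nv$, and put $D_v\psi=\{\psi(\cdot+s_nv)-\psi\}/(hs_n)$.

**Lemma 5.1 (Regular part).** *On events $\mathcal A_n$ of probability tending to one, there is a linear map $\phi\mapsto\bar\phi$ into the functions constant on cells. It preserves constants and has the following properties.*

1. *$\|D_v\bar\phi\|_{L^q}\le|v|Z_n\mathcal E_n(\phi)^{1/2}$, where $\mathbb E(Z_n^2;\mathcal A_n)$ is bounded.*

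2. *If $d\ge2$, the value of $\bar\phi$ on $Q$ is $\phi_{Q'}$ for a cell $Q'$ whose distance from $Q$ has a uniform exponential tail.*

3. *If $\lambda=\infty$ and $v$ is fixed, then on $Q$,*
$$
D_v\bar\phi=\frac{\phi_{Q+v}-\phi_Q}{hs_n}+o(1)\,\mathcal E_n(\phi)^{1/2},
$$
*except on an event whose probability tends to zero uniformly in $Q$.*

*Proof for $d\ge2$.* A *cluster* is a component of the union of thin cells. At most $C^j$ connected families of $j$ cells contain a given cell. By (5.1), we can require on $\mathcal A_n$ that every cluster has at most $C\log n$ cells.

Let $R_Q$ be one plus the largest number of cells in a cluster whose hull meets $Q$. Such a cluster of size $j$ lies within distance $Cjs$ of $Q$. Hence $R_Q$ has a uniform exponential tail on $\mathcal A_n$, and $\mathbb P(R_Q>1)\to0$ if $\lambda=\infty$.

Call a cell a *core* cell if it is contained in no cluster hull. Core cells are full, and the rim of a maximal hull consists of core cells. Put $\bar\phi=\phi_Q$ on each core cell $Q$. On each maximal hull put $\bar\phi=\phi_{Q'}$, where $Q'$ is the lexicographically first cell of its rim. Properties 2 and 3 follow.

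Consider two touching cells with different values of $\bar\phi$. Either both are core cells, or one lies in a maximal hull and the other in its rim. In the second case, sum (5.2) along a chain in the rim. A rim cell $Q$ is used by at most $CR_Q^d$ chains, each of length at most $CR_Q^d$. Therefore

$$
\sum_{j=1}^d\|D_{e_j}\bar\phi\|_{L^q}^q\le Ch^d\sum_Q(R_Q^{2d}Y_Qe_Q)^{q/2}.
$$

Hölder's inequality proves property 1 with

$$
Z_n^2=C\Big\{h^d\sum_Q(R_Q^{2d}Y_Q)^{q/(2-q)}\Big\}^{(2-q)/q}.
$$

*Proof for $d=1$.* Let $x^+$ be the next point after $x$, and put $\ell(x)=x^+-x$. Let $\mathcal D$ be the set of observations lying in a thin cell or in a cell adjacent to one. We claim that, with probability tending to one, all $\phi$ satisfy

$$
\sum_{x\in\mathcal D}|\phi(x^+)-\phi(x)|\le\epsilon_n\mathcal E_n(\phi)^{1/2} \tag{5.3}
$$

for a deterministic $\epsilon_n\to0$. Only the case $\lambda_n<\log^2n$ needs proof. By Cauchy–Schwarz, the square of the left side is at most

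$$
nt\,\mathcal E_n(\phi)\sum_{x\in\mathcal D}\frac1{p(x,x^+)}\le\frac{\Lambda\,\mathcal E_n(\phi)}n\sum_{x\in\mathcal D}e^{\ell(x)^2/2}.
$$

With $\theta=(1-1/n)\lambda_nf_*$, we have $\mathbb P\{\ell(x_1)>r\}\le e^{-\theta r}$. Since $\liminf b_n>1$, there is $\delta>0$ with $2(1-\delta)\theta^2\ge(1+\delta)\log n$ for large $n$. Outside an event of probability $n^{-\delta}$, every gap is therefore at most $2(1-\delta)\theta$, and then $e^{\ell^2/2}\le e^{(1-\delta)\theta\ell}$.

The last variable is bounded in $L^{1+\delta}$, while $\mathbb P(x_1\in\mathcal D)\le Ce^{-c\lambda_n}$. By Hölder's inequality,

$$
\mathbb E\,\frac1n\sum_{x\in\mathcal D}e^{(1-\delta)\theta\ell(x)}\le Ce^{-c'\lambda_n}.
$$

Since $\lambda_n\ge c\sqrt{\log n}$, this decays faster than every power of $\log n$, proving (5.3).

Assign to two consecutive cells the increment $\phi_{Q+1}-\phi_Q$ if both are full, and zero otherwise. By (5.3), these increments sum around the circle to $O(\epsilon_n)\mathcal E_n(\phi)^{1/2}$. Subtract their mean, and let $\bar\phi$ have the resulting increments and equal $\phi_Q$ on one full cell. Properties 1 and 3 follow from (5.1), (5.2) and Hölder's inequality as above. Moreover, $\bar\phi$ is within $C\epsilon_n\mathcal E_n(\phi)^{1/2}$ of $\phi_Q$ on every full cell, and of $\phi$ at every point in a thin cell. □

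Let $V_K$ be the space of trigonometric polynomials of degree at most $K$.

**Lemma 5.2 (Compactness).** *With suprema over $\mathcal E_n(\phi)\le1$,*

$$
\sup|\mu(u^0\bar\phi)|=O_{\mathbb P}(1),\qquad\sup|\mu_n(g_n\bar\phi)-\mu(u^0\bar\phi)|=o_{\mathbb P}(1).
$$

*Also, $\sup\operatorname{dist}_{L^2(\mu_n)}(\bar\phi,V_K)\to0$ in probability as $n\to\infty$ and then $K\to\infty$.*

*Proof.* We may assume $\int\bar\phi=0$ and restrict to $Z_n\le A$ for a large fixed $A$. The multilinear interpolants of the functions $\bar\phi$ are then bounded in $W^{1,q}$. By the choice of $q$ and the Rellich theorem, there is $q'>2$ with the following property. For each $\epsilon>0$, a fixed finite set of trigonometric polynomials is an $\epsilon$-net in $L^{q'}$ for these $\bar\phi$, for all large $n$.

The cell histogram of $\mu_n$ is at most $CY_Q$ on $Q$, so it is bounded in probability in every $L^r$ with $r<\infty$. By Hölder's inequality, the same approximants have error $\epsilon O_{\mathbb P}(1)+o(1)$ in $L^2(\mu_n)$. The assertions follow from the law of large numbers on the finite net. □

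For the next lemma let $d\ge2$ and $\lambda_n<\log^2n$. The *escape radius* $r(x)$ is the least $r$ for which a chain of points of $\omega_n$, with steps at most $r$, joins $x$ to a point at distance greater than $\log^2n$.

**Lemma 5.3 (Escape radius).** *For each $\theta<|B_1|\lambda f_*$ and all large $n$,*

$$
\mathbb P\{r(x_1)>r\}\le Ce^{-\theta r^d}\qquad(0\le r\le\log n).
$$

*Proof.* Choose a finite $\lambda'<\lambda$ with $\theta<|B_1|\lambda'f_*$, and condition on $x_1$. A set of volume $V$ and polylogarithmic diameter contains no other observation with probability at most $e^{-\lambda'f_*V}$.

Use an auxiliary tiling by cubes of diameter $\delta r$, with $\delta<1/4$. Let $W$ be the set of points reachable from $x_1$ by steps at most $r$. If $r(x_1)>r$, then $W$ lies within distance $\log^2n$ of $x_1$.

Suppose first that $W$ lies within distance $Mr$ of $x_1$. At the points of $W$ with smallest and largest first coordinate, take the outward open half-balls of radius $r$. They are disjoint and contain no points of $\omega_n$. The cubes inside them have total volume at least $(1-C\delta)|B_1|r^d$, and there are at most $C(M,\delta)$ possible unions of these cubes. For small $\delta$, this case has probability at most $C(M,\delta)e^{-\theta r^d}$.

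Otherwise let $K$ be the connected union of the cubes meeting the closed $r/2$-neighborhood of $W$. Each cube in the rim of its hull lies within distance $r$ of $W$ and contains no point of $W$. It therefore contains no point of $\omega_n$. If the rim has $j$ cubes, then $j\ge M$ and the rim lies within distance $(j+1)\delta r$ of $x_1$. This case has probability at most

$$
\sum_{j\ge M}C^j\exp\{-cj\lambda'f_*(\delta r)^d\}.
$$

For $M$ large in terms of $\delta$, this is at most $e^{-\theta r^d}$ once $r$ exceeds a constant. Smaller $r$ are covered by enlarging $C$. □

Put $\Delta_{n,j}=\sup\{\|\phi-\bar\phi\|_{L^j(\mu_n)}:\mathcal E_n(\phi)\le1\}$ for $j=1,2$.

**Lemma 5.4 (Trap error).** *If $d\ne2$, then $\Delta_{n,1}\le\Delta_{n,2}=o_{\mathbb P}(1)$. If $d=2$, then for each $0<\alpha<2\pi\lambda f_*$,*

$$
\Delta_{n,1}^2\le o_{\mathbb P}(1)+O_{\mathbb P}(n^{1/\alpha-2}),\qquad
\Delta_{n,2}^2\le o_{\mathbb P}(1)+O_{\mathbb P}(n^{1/\alpha-1}). \tag{5.4}
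$$

*Proof.* By (5.2), the deviations $\phi(x)-\phi_Q$ in full cells have squared $L^2(\mu_n)$ norm at most $Ct\max_QY_Q^2$. This is $o_{\mathbb P}(1)$, since there are $O(h^{-d})$ cells and all moments of $Y_Q$ are bounded. This settles the case without thin cells. Together with the last sentence of the proof of Lemma 5.1, it also settles $d=1$.

It remains to treat a point $x$ in a maximal hull, with $d\ge2$ and $\lambda_n<\log^2n$. Follow a self-avoiding escape chain from $x$ up to its last point $y$ before it first leaves the hull. This part of the chain has at most $\Lambda$ points. The next step crosses the boundary of the hull, so some rim cell lies entirely within distance $r(x)+\sqrt d\,s$ of $y$.

Put $\tau(x)=\exp\{(r(x)+\sqrt d\,s)^2/2\}$. Every step of the chain up to $y$, and every step from $y$ into that rim cell, has conductance at least $1/\{\Lambda\tau(x)\}$. Continuing along the rim by (5.2), we obtain

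$$
|\phi(x)-\bar\phi(x)|^2\le\Lambda t\,\tau(x)\sum_{\operatorname{dist}(Q,x)\le\log^2n}e_Q .
$$

The sum on the right has $\mu_n$-average at most $\Lambda$. These points therefore contribute at most $\Lambda t\,\mu_n\tau$ to the squared $L^1$ norm, and at most $\Lambda t\max_i\tau(x_i)$ to the squared $L^2$ norm.

By Lemma 5.3, all escape radii are at most $\log n$ with probability tending to one. The same lemma bounds $\mathbb E\{\tau(x_1)^\alpha;r(x_1)\le\log n\}$ for every $\alpha$ if $d\ge3$, and for $\alpha<2\pi\lambda f_*$ if $d=2$. Thus $\sum_i\tau(x_i)^\alpha=O_{\mathbb P}(n)$, which gives

$$
\max_i\tau(x_i)=O_{\mathbb P}(n^{1/\alpha}),\qquad\mu_n\tau=O_{\mathbb P}(1+n^{1/\alpha-1}).
$$

Finally $t\le\Lambda n^{-2/d}$. For $d\ge3$ take $\alpha$ large. For $d=2$ absorb the logarithms by increasing $\alpha$ slightly. □

## 6 Energy lower bound and proof of the main theorem

We now show that no potential does better than those of Section 4. The argument takes a local limit of the potential together with the sample.

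**Proposition 6.1 (Energy lower bound).** *In the setting of Section 5, let $\phi_n$ be random functions with $\mathcal E_n(\phi_n)\le A$, and let $\phi_n=\bar\phi_n=0$ off $\mathcal A_n$. Suppose $\mathbb E\bar\phi_n\to\Phi$ weakly in $L^q$. Then $\|\nabla\Phi\|_{L^q}\le CA^{1/2}$ and*

$$
\liminf_n\mathbb E\,\mathcal E_n(\phi_n)\ge c_s\int m_\lambda|\nabla\Phi|^2dx. \tag{6.1}
$$

*Here $c_s=1$ if $\lambda<\infty$. If $\lambda=\infty$, then $c_s$ depends only on $d,s$ and tends to one as $s\to0$.*

*Proof.* By Lemma 5.1, $D_v\bar\phi_n$ is bounded in $L^q(\mathbb P\times dx)$ by $C|v|A^{1/2}$. Hence $\mathbb ED_v\bar\phi_n\to v\cdot\nabla\Phi$ weakly in $L^q$, which proves the gradient bound.

*Infinite degree.* For a finite set of vectors $v$, Jensen's inequality gives

$$
e_Q\ge\sum_v\frac{N_QN_{Q+v}}{\lambda_nt}\Big(\min_{Q\times(Q+v)}p\Big)(\phi_{Q+v}-\phi_Q)^2 .
$$

Put $w_v=(2\pi)^{-d/2}s^{d+2}e^{-s^2(|v|+\sqrt d)^2/2}$. By Lemmas 4.2 and 5.1, outside a set of vanishing $\mathbb P\times dx$ measure,

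$$
s_n^{-d}e_Q\ge(1-o(1))f\sum_vw_v|D_v\bar\phi_n|^2-o(1).
$$

Deleting this set does not change the weak limit of $\mathbb ED_v\bar\phi_n$, by the $L^q$ bound. Integrate, use Jensen's inequality and weak lower semicontinuity, and then let the finite set increase to $\mathbb Z^d$. This gives (6.1) with $c_s=\sum_vw_vv_1^2$, a Riemann sum tending to one.

*Finite degree: the local limit.* Seen from $\zeta/h$, give the points of the configuration, and the lattice sites $v\in\mathbb Z^d$, the marks

$$
U_n(y)=\frac{\phi_n(\zeta/h+y)-\bar\phi_n(\zeta/h)}h,\qquad
\bar U_n(v)=\frac{\bar\phi_n(\zeta/h+s_nv)-\bar\phi_n(\zeta/h)}h .
$$

Each $\bar U_n(v)$ is bounded in $L^q$. The marks $U_n$ are tight on bounded sets. Indeed, local energies are tight by (2.9), conductances in a fixed ball are bounded below in probability by (3.2), and $\bar\phi_n(\zeta/h)$ is an average over points at a tight distance.

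Take a subsequence realizing the lower limit in (6.1), along which these objects converge in law to $(\zeta,\omega,U,\bar U)$. Given $\zeta$, the configuration $\omega$ is Poisson with intensity $\rho=\lambda f(\zeta)$. The conductances converge jointly by Lemma 4.2. Fatou's lemma and (2.9) give

$$
\mathbb E\sum_{x\in\omega\cap[0,1]^d}\sum_{y\in\omega}p(x,y)\{U(y)-U(x)\}^2\le\lambda\liminf_n\mathbb E\,\mathcal E_n(\phi_n). \tag{6.2}
$$

Replacing $\zeta$ by $\zeta+hz$ preserves its law and moves it by $o(1)$. Given $\zeta$, the pair $(\omega,U)$ is therefore stationary under all translations, modulo an additive constant in the marks. The triple $(\omega,U,\bar U)$ is stationary under $s\mathbb Z^d$, modulo a common constant. Uniform integrability gives $\mathbb E\{\bar U(v)\mid\zeta\}=s\,v\cdot\nabla\Phi(\zeta)$.

*Finite degree: the slope.* By the ergodic theorem, $\bar U(je_i)/(sj)$ converges in $L^1$ to a variable $\xi_i$. A lattice translation changes this quotient by $O(1/j)$ in $L^1$, so $\xi$ is invariant under lattice translations. Summing along coordinate directions gives

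$$
\mathbb E|\bar U(v)-s\,\xi\cdot v|=o(|v|),\qquad\mathbb E(\xi\mid\zeta)=\nabla\Phi(\zeta).
$$

Put $V(y)=U(y)-\xi\cdot y$, and let $y(z)$ be the point of $\omega$ nearest to $z$. By joint stationarity, $U(y(z))-\bar U(\lfloor z/s\rfloor)$ is tight uniformly in $z$. Thus $V(y(z))/|z|\to0$ in probability as $|z|\to\infty$. Along a sequence $R\to\infty$ we consequently have, almost surely,

$$
R^{-d}\int_{B_{2R}}\min\{1,|V(y(z))|/R\}\,dz\longrightarrow0. \tag{6.3}
$$

It also follows that $\xi$ is determined by $(\omega,U)$ and is invariant under all translations. Conditioning on $(\zeta,\xi)$ therefore preserves stationarity. It leaves $\omega$ Poisson of intensity $\rho$, because an ergodic law is not a nontrivial mixture of stationary laws. We work under this conditional law.

*Finite degree: bounded correctors.* Let $\eta$ be a smooth probability density supported in $B_1$, put $\eta_R=R^{-d}\eta(\cdot/R)$, and let $T_R$ be truncation to $[-R,R]$. Define the bounded stationary marks

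$$
\chi_R(x)=\int\eta_R(x-z)\,T_R\{V(x)-V(y(z))\}\,dz,\qquad x\in\omega .
$$

For $x,x'\in\omega$, the difference $\chi_R(x')-\chi_R(x)$ equals

$$
\begin{aligned}
&\int\eta_R(x-z)\big[T_R\{V(x')-V(y(z))\}-T_R\{V(x)-V(y(z))\}\big]dz\\
&\qquad+\int\{\eta_R(x'-z)-\eta_R(x-z)\}\,T_R\{V(x')-V(y(z))\}\,dz .
\end{aligned}
$$

The first integral is bounded by $|V(x')-V(x)|$ and tends to $V(x')-V(x)$ by (6.3). The second is bounded by $C|x'-x|$ and tends to zero, again by (6.3). By dominated convergence, the expected energy per unit volume of $\xi\cdot x+\chi_R(x)$ tends to that of $U$.

By stationarity, $\mathbb E\{\chi_R(x)\mid\omega\}=\chi(\omega-x)$ for a bounded measurable $\chi$. Jensen's inequality and Campbell's formula show that each of these energies is at least $\rho\,I(\rho,\xi,\chi)\ge\rho\,\sigma(\rho)|\xi|^2$. The left side of (6.2) is thus at least

$$
\mathbb E\{\lambda f(\zeta)\sigma(\lambda f(\zeta))|\xi|^2\}\ge\lambda\int m_\lambda|\nabla\Phi|^2dx .
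$$

This proves (6.1). □

*Proof of Theorem 2.1.*

**Part 1.** Take $f=1$ and $\Phi(x)=\cos(2\pi x_1)$, so that $\int|\nabla\Phi|^2=2\pi^2$. For $\lambda=\rho$, use the potentials of Proposition 4.3, set to zero when their energy bound or $\mathcal A_n$ fails. Then $\mathbb E\bar\phi_n\to\Phi$ by property 2 of Lemma 5.1. Proposition 6.1 gives $\|\nabla\Phi\|_{L^q}^2\le C\{2\pi^2\sigma(\rho)+\epsilon\}$ with $C$ independent of $\epsilon$. Hence $\sigma(\rho)>0$.

Now let finite intensities $\rho_j$ tend to $\rho\in(0,\infty]$. Choose $n_j$ so large that $\rho_j/n_j\to0$ and that, at degree parameter $\rho_j$, the trial potential has uniform error at most $1/j$ and energy at most $2\pi^2\sigma(\rho_j)+1/j$ with probability at least $1-1/j$. Proposition 6.1 applies along $n_j$ and gives $\sigma(\rho)\le\liminf\sigma(\rho_j)$; when $\rho=\infty$, let $s\to0$. Upper semicontinuity and Lemma 4.1 complete the proof of part 1.

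**Part 2.** Insert the potentials of Proposition 4.3 in (2.8). Since $\mu_n(g_n\phi_n)\to\mu(u^0\Phi)$, taking the supremum over $\Phi$ proves the assertion.

**Part 3 and the convergence in part 5.** In these cases $\Delta_{n,1}\to0$ by Lemma 5.4; for $d=2$ choose $\alpha>1/2$. By Lemma 5.2, we may shrink $\mathcal A_n$, keeping $\mathbb P(\mathcal A_n)\to1$, so that on it

$$
|\mu_n(g_n\phi)-\mu(u^0\bar\phi)|\le\epsilon_n\mathcal E_n(\phi)^{1/2}\quad\text{for all }\phi,\qquad\epsilon_n\to0 .
$$

Fix $A>\mathcal G(m_\lambda)$. Let $\phi_n^*$ be the maximizer in the first expression of (2.8), normalized so that its regular part has integral zero. Put $\phi_n=\min\{1,(A/\Gamma_n)^{1/2}\}\phi_n^*1_{\mathcal A_n}$. Then

$$
\mathcal E_n(\phi_n)\le A,\qquad 2\mu_n(g_n\phi_n)-\mathcal E_n(\phi_n)\ge\min(\Gamma_n,A)1_{\mathcal A_n}.
$$

By Lemma 5.1 and the Poincaré inequality, $\mathbb E\bar\phi_n$ is bounded in $L^q$. Along any subsequence on which it converges weakly to some $\Phi$, Proposition 6.1 gives

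$$
\limsup\mathbb E\min(\Gamma_n,A)\le2\mu(u^0\Phi)-c_s\int m_\lambda|\nabla\Phi|^2dx\le\mathcal G(m_\lambda)/c_s .
$$

For the last step, $m_\lambda$ is bounded above and below by part 1, so $\Phi\in H^1$ and can be approximated by smooth functions. Let $s\to0$ if $\lambda=\infty$. We obtain $\limsup\mathbb E\min(\Gamma_n,A)\le\mathcal G(m_\lambda)$. Together with part 2, this forces $\Gamma_n\to\mathcal G(m_\lambda)$ in probability.

**Part 4.** By (2.8) and Lemma 5.2, $\Gamma_n^{1/2}\le O_{\mathbb P}(1)+C\Delta_{n,1}$. The upper bound in (2.7) follows from (5.4).

For the lower bound, fix a small $\delta>0$. Nondegeneracy gives a ball $O$ of the torus on which $f\le(1+\delta)f_*$ and $|u^0|\ge c>0$. Put

$$
r^2=\frac{(1-\delta)\log n}{(1+\delta)\pi\lambda f_*},
$$

and pack $cn/\log n$ disjoint discs of radius $r+1$ into $O/h$. Each disc has probability at least $n^{-1+\delta-o(1)}$ of containing exactly one observation, located within distance one of its center. For two discs, the joint probability is at most $1+o(1)$ times the product. By Chebyshev's inequality, the number of such discs tends to infinity in probability.

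Let $x$ be the observation in such a disc. All other points are at distance at least $r$, unit squares contain at most $\Lambda$ points, and $p\le k$. Since $nt\to\lambda$,

$$
\mathcal E_n(1_{\{x\}})\le\Lambda e^{-r^2/2},\qquad|\mu_n(g_n1_{\{x\}})|\ge c/n. \tag{6.4}
$$

Hence $\Gamma_n\ge n^{-2}e^{r^2/2}/\Lambda$. Let $\delta\to0$.

**The divergence in part 5.** Choose an interval $O$ as above and put

$$
r=\frac{(1-\delta)\log n}{(1+\delta)\lambda_nf_*}.
$$

Each outer third of $O/h$ contains $cn/\log n$ disjoint intervals of length $r$. Each is empty with probability at least $n^{-1+\delta-o(1)}$, and these events are negatively correlated. With probability tending to one, both outer thirds contain an empty interval.

Let $\phi$ be the indicator of the observations in $O$ between two such intervals. Then $|\mu_n(g_n\phi)|\ge c$. Every pair contributing to the energy straddles a periodic copy of one of the two gaps, and unit intervals contain at most $\Lambda$ points. Therefore

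$$
\mathcal E_n(\phi)\le\frac{\Lambda e^{-r^2/2}}{nt}\le\Lambda nr^2e^{-r^2/2}.
$$

Since $\limsup b_n<1$, we have $r^2/2\ge(1+\delta)\log n$ for small $\delta$. The energy tends to zero, so $\Gamma_n\to\infty$.

**The consistency criterion.** Sufficiency is part 3. If $\lambda_n\not\to\infty$, pass to a subsequence with a finite limit $\lambda$. By part 1, $\sigma(\lambda f)\le c$ for some $c\in(0,1)$. Thus $\mathcal G(m_\lambda)\ge G^0/c>G^0$, and part 2 excludes consistency. □

### 6.1 The spectrum and a second planar threshold

The metric needs control of the traps in $L^1$, whereas eigenvalues need control in $L^2$. In the plane these requirements give different constants. Let $\gamma_{n,j}$ be the $j$th nonzero eigenvalue of $2(I-P_n)/t$. Let $\gamma_j$ be that of $-f^{-1}\operatorname{div}(m_\lambda\nabla)$ in $L^2(\mu)$.

**Corollary 6.2 (Spectral limit).** *For each fixed $j$, $\gamma_{n,j}\to\gamma_j$ in probability in each of the following cases: $d\ge3$ and $\lambda>0$; $d=2$ and $2\pi\lambda f_*>1$; $d=1$ and $\liminf b_n>1$. If $d=2$ and $0<2\pi\lambda f_*<1$, then $\gamma_{n,j}\to0$ in probability.*

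*Proof.* Let $S_n$ and $S$ be the inverses of the two operators, extended by zero on constants. Let $\Pi_K$ be the projection onto $V_K$ in $L^2(\mu_n)$. The operator $S_n^{1/2}$ maps the unit ball onto the centered functions of energy at most one. In the convergence cases, Lemmas 5.2 and 5.4 therefore show that $\|(I-\Pi_K)S_n^{1/2}\|\to0$ in probability as $n\to\infty$ and then $K\to\infty$.

This norm bounds the differences between the singular values of $S_n^{1/2}$ and those of $\Pi_KS_n^{1/2}$. The squares of the latter are the eigenvalues of $\Pi_KS_n\Pi_K$. By Theorem 2.1, polarization and the law of large numbers, they converge to the eigenvalues of the compression of $S$ to $V_K$. Since $S$ is compact, letting $K\to\infty$ proves convergence.

For the last assertion, take $j+1$ of the isolated observations in (6.4); their construction does not use the score. On the span of their indicators, the Rayleigh quotient is at most $\Lambda ne^{-r^2/2}$. This tends to zero for small $\delta$. □

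## 7 Examples and remaining cases

Let $f=1$ and $u(x)=\cos(2\pi x_1)$, so that $G^0=1/(8\pi^2)$. In the plane, $2\pi\lambda$ is the limiting mean of the weighted degree $\sum_{y\ne x}k(y-x)$. Table 1 lists the four regimes. In the second, the metric has a finite deterministic limit while every fixed eigenvalue collapses.

| Mean degree $2\pi\lambda$ | Behavior of $G_n$ | Limit of $\gamma_{n,1}$ |
|---|---|---|
| between $0$ and $1/2$ | $n^{1/(2\pi\lambda)-2+o_{\mathbb P}(1)}$ | $0$ |
| between $1/2$ and $1$ | tends to $1/\{8\pi^2\sigma(\lambda)\}$ | $0$ |
| finite and above $1$ | tends to $1/\{8\pi^2\sigma(\lambda)\}$ | $4\pi^2\sigma(\lambda)$ |
| infinite | tends to $1/(8\pi^2)$ | $4\pi^2$ |

Table 1: The uniform two-dimensional torus.

On the uniform circle with $t=c\log n/n^2$, the estimator is consistent for $c>1/2$ and diverges for $c<1/2$. The logarithm is caused by random gaps. For $n$ equally spaced points, the scale is constant on those points and $P_nu=\vartheta u$, where

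$$
\vartheta=\frac{\sum_{j\in\mathbb Z}e^{-j^2/(2\lambda_n^2)}\cos(2\pi j/n)}{\sum_{j\in\mathbb Z}e^{-j^2/(2\lambda_n^2)}}.
$$

The metric is then $t\vartheta/\{2(1-\vartheta^2)\}$, which has a finite limit for every $\lambda>0$.

Theorem 2.1 does not determine the limit when $d=2$ and $4\pi\lambda f_*=1$, although it proves inconsistency there. It also leaves open the case $d=1$ with $b_n\to1$. We have no closed form for $\sigma$, and rates and limit distributions at bounded degree remain open.
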